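\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\ii}{\mathrm i}
\newcommand{\bw}{\mathsf b}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{How large can the variances be in Gaussian mixture approximations to the nonlinear filtering problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crisan and Li approximate the nonlinear filter by mixtures of $n$ Gaussian measures. In their scheme, variances of order $n^{-1/2}$ give a mean square error of order $1/n$. We ask how large the variances can be, at a fixed time, when every scheme is allowed. Let the signal be a diffusion with bounded Lipschitz coefficients, and let the sensor be a $C_b^2$ function whose gradient at the signal is not almost surely zero. We prove that mixtures with all variances at least $\omega_n$, and any number of components, can converge at a polynomial rate only if $\omega_n=O((\log\log n)^2/\log n)$. This order is attained. Suppose that the signal has standard additive noise, the sensor has bandwidth $B\in(0,\infty)$ and the drift has bandwidth at most $B$, and take $\omega_n=c(\log\log n)^2/\log n$. For $c<4/B^2$ we construct a recursive filter with $n$ positively weighted components which has mean square error $O(1/n)$ and obeys the central limit theorem of the classical particle filter. For $c>4/B^2$ no mixture has mean square error $O(1/n)$.
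\end{abstract}

\section{Introduction}

In stochastic filtering a process $X$, the \emph{signal}, is seen only through a noisy \emph{observation} $Y$. The object of interest is the conditional law $\pi_t$ of $X_t$ given the path of $Y$ up to time $t$. It is seldom available in closed form, and since Alspach and Sorenson \cite{AS} it has often been replaced by a Gaussian mixture
$$\sum_j a_j\Gamma_{v_j,\omega_j},$$
with weights $a_j$, means $v_j$ and covariances $\omega_j$. As the covariances shrink, such a mixture turns into an ordinary particle approximation. Their size therefore measures how much the Gaussian form contributes.

Crisan and Li \cite{CL1,CL2} analysed a scheme with $n$ components whose variances are of order $n^{-\varepsilon}$. They obtain the mean square rate $n^{-\min\{2\varepsilon,1\}}$, and their central limit theorem \cite{CL2} singles out $n^{-1/2}$ as the optimal order of the variances. A bias proportional to the variance also appears in the error bounds of Le Gland and Oudjane \cite{LO} for regularised particle filters. Crisan and M\'iguez \cite{CM} study kernel estimates of the filter density, and Tsampourakis and Elvira \cite{TE} choose covariances by balancing linearisation error against sampling error. Outside filtering, Kruijer, Rousseau and van der Vaart \cite{KRV} showed that positive Gaussian mixtures approximate smooth densities to high polynomial order in the variance. Ma, Wu and Yang \cite{MWY} determined how many components are needed when the target is itself a Gaussian convolution.

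Each of the filtering results above concerns a particular scheme. We know of no earlier work which determines the variances permitted by the filter itself, and that is the question treated here.

\subsection{Contribution of the paper}

Fix $t>0$. Let $\mathcal G_\omega$ be the set of measures $\mu*\Gamma_{0,\omega}$, where $\mu$ is a probability measure on $\R^d$. It contains every mixture, finite or not, of Gaussian measures with covariance matrices at least $\omega I$. We say that a deterministic sequence $(\omega_n)$ \emph{admits the rate} $\beta>0$ if there are random measures $\nu_n\in\mathcal G_{\omega_n}$ and constants $m,C$ such that, for all large $n$,
\begin{equation}\label{eq.rate}
\E|\nu_n(\varphi)-\pi_t(\varphi)|^2\le C\|\varphi\|_{m,\infty}^2\,n^{-\beta},\qquad\varphi\in C_b^m(\R^d).
\end{equation}
Nothing is assumed about how $\nu_n$ is produced. Put
$$\lambda_n=\frac{(\log\log n)^2}{\log n}.$$
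Below, $f$ and $\sigma$ are the coefficients of the signal, $h$ is the sensor, and $\bw(\cdot)$ is the bandwidth, defined in Section 2. For a trigonometric polynomial the bandwidth is the largest norm of a frequency.

\begin{theorem}\label{thm.main}
Let $f,\sigma$ be bounded and Lipschitz, let $h\in C_b^2$, and let the initial law be arbitrary.

\emph{(a)} Suppose that $\PP(\nabla h(X_t)\ne0)>0$. There is a constant $K$ such that, for every $m$, almost surely for all sufficiently small $\omega$,
\begin{equation}\label{eq.main}
\inf_{\nu\in\mathcal G_\omega}\ \sup_{\|\varphi\|_{m,\infty}\le1}|\nu(\varphi)-\pi_t(\varphi)|\ \ge\ \exp\Big(-\frac{K\log^2(1/\omega)}{\omega}\Big).
\end{equation}
If $(\omega_n)$ admits the rate $\beta$, then $\limsup_n\omega_n/\lambda_n\le2K/\beta$.

\emph{(b)} Suppose that $\sigma=I$ and $\bw(f)<\infty$. If $c>0$ and $(c\lambda_n)$ admits the rate $\beta$, then
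$$c\beta\,\bw(h)^2\le4.$$

\emph{(c)} Suppose that $\sigma=I$, that $\bw(f),\bw(h)\le B$, and that $0<c\beta B^2<4$ with $c,\beta>0$. The algorithm of Section 3 yields a mixture $\pi^n_t$ of $n$ Gaussian measures, with positive weights and covariance $c\lambda_nI$, such that for large $n$ and bounded measurable $\varphi$,
$$\E|\pi^n_t(\varphi)-\pi_t(\varphi)|^2\le C\|\varphi\|_\infty^2\,n^{-\min\{\beta,1\}}.$$
If $\beta>1$ and $\varphi\in C_b^1$ is real, then the conditional law of $\sqrt n(\pi_t^n(\varphi)-\pi_t(\varphi))$ given $Y$ converges weakly, in probability, to the same centred Gaussian law as for the classical particle filter with multinomial resampling at the same times.
\end{theorem}

Thus, when $\sigma=I$ and $\bw(f)\le\bw(h)=B\in(0,\infty)$, the Monte Carlo rate is possible with variances $c\lambda_n$ for $c<4/B^2$ and impossible for $c>4/B^2$. For instance, the threshold for the model
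$$dX_r=-\sin X_r\,dr+dV_r,\qquad dY_r=\cos X_r\,dr+dW_r,$$
which satisfies the assumptions of \cite{CL2}, is $4(\log\log n)^2/\log n$.

\begin{remark}
Part (a) fails for the unbounded sensor of the Kalman--Bucy filter. It also fails for a Brownian signal and a constant sensor, where $\pi_t\in\mathcal G_t$. Some restriction on the model is needed in (c) as well. If $f=\sigma=0$ and $X_0=0$, testing against $\cos x_1$ shows that the rate $1$ forces $\omega_n=O(n^{-1/2})$.
\end{remark}

The paper is arranged as follows. Section 2 sets up the model and lists the standard facts that we use. Section 3 describes the algorithm. Parts (a), (b) and (c) of Theorem \ref{thm.main} are proved in Sections 4, 5 and 6. Section 7 concludes, and two analytic lemmas are proved in the Appendix.

\subsection{Notations}
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\Gamma_{v,\omega}$: the Gaussian measure with mean $v$ and covariance $\omega I$; $\gamma_\omega$ is the density of $\Gamma_{0,\omega}$.
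\item $\|\varphi\|_{m,\infty}$: the sum of the supremum norms of the derivatives of $\varphi$ of order at most $m$. Test functions may be complex valued.
\item $z\cdot z'=\sum_lz_lz'_l$: the bilinear product, also for complex vectors; $|z|$ is the Hermitian norm.
\item $\hat\mu(\xi)=\int e^{\ii\xi\cdot x}\mu(dx)$: the Fourier transform of a measure or a function.
\item $\|\cdot\|_p$: the norm of $L^p(\tP)$, where $\tP$ is the reference measure of Section 2.
\item $\ell=\log(1/\omega)$. The constant $C$ may change from line to line.
\end{itemize}

\section{The Filtering Problem and Key Tools}

The signal takes values in $\R^d$ and the observation in $\R^q$. They satisfy
\begin{equation}\label{eq.model}
dX_r=f(X_r)dr+\sigma(X_r)dV_r,\qquad dY_r=h(X_r)dr+dW_r,\qquad Y_0=0,
\end{equation}
where $X_0\sim\pi_0$ and the Brownian motions $V,W$ are independent. The following holds throughout.

\begin{assumption}[A]
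The coefficients $f,\sigma$ are bounded and Lipschitz, and $h\in C_b^2$.
\end{assumption}

Write
$$L_{r_1,r_2}=\exp\Big(\int_{r_1}^{r_2}h(X_r)\cdot dY_r-\frac12\int_{r_1}^{r_2}|h(X_r)|^2dr\Big),\qquad L_t=L_{0,t},$$
and $d\tP=L_t^{-1}d\PP$. Under $\tP$ the signal keeps its law, and $Y$ is a Brownian motion on $[0,t]$ independent of it. Let $\E^X$ denote integration over the signal alone. The Kallianpur--Striebel formula \cite[Chapter 3]{BC} reads
$$\pi_t(\varphi)=\rho_t(\varphi)/\rho_t(\one),\qquad\rho_t(\varphi)=\E^X[L_t\varphi(X_t)].$$
The variables $L_t$ and $\rho_t(\one)$ have finite moments of all positive and negative orders.

The \emph{bandwidth} $\bw(g)\in[0,\infty]$ of a bounded function $g$ is the least $b\ge0$ such that each component $g^l$ extends to an entire function on $\CC^d$ with
$$|g^l(x+\ii y)|\le\|g^l\|_\infty e^{b|y|},\qquad x,y\in\R^d.$$
It is infinite if there is no such $b$. By the Paley--Wiener--Schwartz and Phragm\'en--Lindel\"of theorems, it is the radius of the smallest centred ball containing the support of $\hat g$.

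We use four standard facts.

\medskip\noindent\textbf{(F1)} Let $M$ be the terminal value of a continuous complex martingale started at $0$, whose real and imaginary parts have brackets bounded by a constant $b$. Then, for $p\ge1$,
$$\|M\|_p\le C\sqrt{pb},\qquad\|e^M\|_p\le e^{pb/2},\qquad\|e^{|M|}\|_p\le Ce^{Cpb}.$$

\noindent\textbf{(F2)} Define the Hermite polynomials by $e^{\lambda a-\lambda^2b/2}=\sum_j\lambda^j\mathsf H_j(a,b)$. If $\zeta\sim N(\mu,s)$, then $\mathsf H_j(\zeta,s)$ has mean $\mu^j/j!$. If $\mu=0$, its $L^4$ norm is at most $(3s)^{j/2}/\sqrt{j!}$, by hypercontractivity \cite[Chapter 5]{J}.

\medskip\noindent\textbf{(F3)} (Two-constants theorem, \cite[Section 4.3]{R}.) Take an open disc, a nondegenerate compact segment in it, and a point $z_0$ of the disc off the segment. There is $\theta\in(0,1)$, unchanged by dilations, such that every holomorphic $F$ with $|F|\le M$ on the disc and $|F|\le\epsilon$ on the segment satisfies $|F(z_0)|\le\epsilon^\theta M^{1-\theta}$.

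\medskip\noindent\textbf{(F4)} Gaussian concentration gives, for $b\ge0$,
\begin{equation}\label{eq.gauss}
\int e^{b|y|}\gamma_u(y)dy\le\exp\big(b\sqrt{ud}+ub^2/2\big).
\end{equation}
If $|y|>\varrho\ge1$ and $b\le\varrho/(4u)$, then $b|y|\le\varrho|y|/u-3\varrho^2/(4u)$. Hence, for small $u$,
\begin{equation}\label{eq.tail}
\int_{|y|>\varrho}e^{b|y|}\gamma_u(y)dy\le e^{-\varrho^2/(5u)},\qquad\varrho\ge1,\quad b\le\varrho/(4u).
\end{equation}

Finally, note that
\begin{equation}\label{eq.scale}
\omega=c\lambda_n\quad\text{implies}\quad\ell^2/\omega=(1+o(1))\,c^{-1}\log n.
\end{equation}

\section{Gaussian Mixtures Approximation with Large Variances}

Here $\sigma=I$ and $\bw(f),\bw(h)\le B$, with $0<B<\infty$. Fix an integer $N\ge1$, the step $\delta=t/N$ and a parameter $\kappa\in(0,2)$. For a small variance $\omega$ put
\begin{equation}\label{eq.parameters}
\alpha=\frac1\ell,\qquad s=\omega\ell,\qquad u=\frac\omega{1-\alpha},\qquad J=\Big\lfloor\frac{\kappa\ell}{B^2\omega}\Big\rfloor.
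\end{equation}
The approximation is defined at the times $i\delta$. As in \cite{CL1}, a fraction $\alpha$ of the noise is moved from the mean of a particle to its variance. We do this only in a final window of length $s$, and we compensate for it in the weight.

\medskip\noindent\textbf{Initialisation.} Set $\rho_0^n=\pi_0^n=\pi_0$ and draw $n$ independent starting points from $\pi_0$.

\medskip\noindent\textbf{Recursion.} On $[(i-1)\delta,i\delta]$ the particles use independent noises. We describe one of them. It follows the signal equation until time $i\delta-s$, when it has position $x_*$ and the usual likelihood $L$ accumulated since $(i-1)\delta$.

On the window $[i\delta-s,i\delta]$ let $U$ be a new Brownian motion started at $0$. Let $\Delta=U_{i\delta}$, and let $\eta$ be the affine function rising from $0$ to $1$. For $z\in\CC^d$ consider the path
$$x^z=x_*+(U-\eta\Delta)+\eta z,$$
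which runs from $x_*$ to $x_*+z$. With integrals taken over the window, put
$$\Phi(z)=\int h(x^z)\cdot dY+\int f(x^z)\cdot dx^z,\qquad Q(z)=\int(h\cdot h+f\cdot f)(x^z)\,dr,$$
$$G(z)=e^{\Phi(z)-Q(z)/2}=\sum_{j\ge0}G_j(z),\qquad G_j(z)=\mathsf H_j(\Phi(z),Q(z)).$$
For real $x$ define
\begin{equation}\label{eq.S}
S(x)=\sum_{j=0}^J\int G_j(x+\ii y)\gamma_u(y)dy,\qquad w(x)=\min\big\{\max\{S(x),G(x)/2\},\,2G(x)\big\}.
\end{equation}
The integrals converge by Lemma \ref{lem.terms}, and $S$ is real by symmetry. The particle becomes a Gaussian measure of variance $\omega$, with mean and weight
\begin{equation}\label{eq.particle}
v=x_*+\sqrt{1-\alpha}\,\Delta,\qquad a=L\,w\big(\Delta/\sqrt{1-\alpha}\big)>0.
\end{equation}
Writing $(v_j,a_j)$ for the outcome of the $j$th particle, we set
$$\rho^n_{i\delta}=\frac{\rho^n_{(i-1)\delta}(\one)}n\sum_{j=1}^na_j\Gamma_{v_j,\omega},\qquad\pi^n_{i\delta}=\frac{\rho^n_{i\delta}}{\rho^n_{i\delta}(\one)}.$$

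\noindent\textbf{Correction.} Draw the next $n$ starting points independently from $\pi^n_{i\delta}$.

\begin{remark}\label{rem.version}
The path $x^{\Delta+z}=x_*+U+\eta z$ is adapted, so $\Phi(\Delta+z)$ is an It\^o integral. Its Riemann sums are entire in $z$ and converge in $L^2$, uniformly for $z$ in compact sets. By Cauchy's formula they converge locally uniformly in probability. This defines $\Phi$ as a random entire function which depends only on $x_*$, $Y$ and the bridge $U-\eta\Delta$. In particular, the functions $G,S,w$ are independent of $\Delta$.
\end{remark}

\subsection*{Discussion on the parameters}

The following heuristic explains \eqref{eq.parameters}. Averaging in the imaginary direction inverts convolution with $\gamma_u$. For $j$ near $1/\omega$, the term $G_j$ has size about $\omega^j$ and frequencies up to about $jB$. Deconvolution multiplies it by about $e^{\omega B^2j^2/2}$, so it stays small until $j\approx2\ell/(B^2\omega)$. Stopping there leaves an error of about $\exp(-2\ell^2/(B^2\omega))$.

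Truncated chaos expansions of the filter go back at least to Lototsky, Mikulevicius and Rozovskii \cite{LMR}. The device of deconvolving approximately, and then cutting off at half the target to keep positivity, is taken from \cite{KRV}.

\section{Step One: A Lower Bound for Every Mixture}

We construct test functions on which all members of $\mathcal G_\omega$ nearly vanish, while the filter does not. To see the latter, we give the last increment of the observation an imaginary value.

Relabel the components of $h$ so that $g=h^1$ satisfies $\PP(\nabla g(X_t)\neq0)>0$, and put $H=\|g\|_\infty$. Choose a smooth $\chi\ge0$ with compact support in $\{\nabla g\ne0\}$ and $\E\chi(X_t)>0$. Then $\rho_t(\chi)>0$ almost surely. Choose $r_0>0$ and a Schwartz function $\vartheta$ such that $\hat\vartheta$ has compact support, vanishes on $\{|\xi|\le r_0\}$ and equals $1$ on $\nabla g(\operatorname{supp}\chi)$. For integers $k\ge1$ let
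$$\varphi_k(x)=\int\vartheta(y)\,\chi(x-y/k)\,e^{-\ii kg(x-y/k)}dy.$$

\begin{lemma}\label{lem.test}
We have $\|\varphi_k\|_{m,\infty}\le C_mk^m$ and $\|e^{\ii kg}\varphi_k-\chi\|_\infty\le C/k$. Moreover,
$$|\nu(\varphi_k)|\le Ck^de^{-r_0^2\omega k^2/2},\qquad\nu\in\mathcal G_\omega.$$
\end{lemma}
\begin{proof}
The function $\varphi_k$ is the convolution of $\chi e^{-\ii kg}$ with $k^d\vartheta(k\,\cdot)$. Differentiating the kernel gives the first bound. Since $k(g(x)-g(x-y/k))=\nabla g(x)\cdot y+O(|y|^2/k)$, we have, uniformly in $x$,
$$e^{\ii kg(x)}\varphi_k(x)=\chi(x)\hat\vartheta(\nabla g(x))+O(1/k)=\chi(x)+O(1/k).$$
Finally, $\hat\varphi_k$ is bounded uniformly in $k$ and supported in $\{r_0k\le|\xi|\le Ck\}$, while $|\hat\nu(\xi)|\le e^{-\omega|\xi|^2/2}$. Fourier inversion gives the last bound.
\end{proof}

\begin{proposition}\label{prop.pathwise}
Let $D=\lceil8H\rceil+1$. Almost surely, $|\pi_t(\varphi_k)|\ge k^{-9Dk}$ for all large $k$.
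\end{proposition}
\begin{proof}
We work under $\tP$. In this proof put
$$s=k^{-6},\qquad\zeta_k=Y^1_t-Y^1_{t-s},\qquad\bar g=\frac1s\int_{t-s}^tg(X_r)dr.$$
The process $Y^\circ_r=Y_r-\zeta_ks^{-1}(r-t+s)^+e_1$, $r\le t$, is independent of $\zeta_k$. Passing to the limit in Riemann sums shows that $L^\circ=L_te^{-\zeta_k\bar g}$ is a function of $(X,Y^\circ)$. Hence the entire function
$$F_k(z)=\E^X\big[L^\circ e^{z\bar g}\varphi_k(X_t)\big]$$
depends only on $Y^\circ$. It satisfies
$$F_k(\zeta_k)=\rho_t(\varphi_k),\qquad|F_k(z)|\le A_ke^{H|z|},\qquad A_k=C_0\E^XL^\circ,$$
where $C_0$ is the constant of Lemma \ref{lem.test}.

Since $\zeta_k\to0$ and $|\log(L^\circ/L_t)|\le H|\zeta_k|$, we have $A_k\to C_0\rho_t(\one)$ and $\E^X[L^\circ\chi(X_t)]\to\rho_t(\chi)$ almost surely. By Lemma \ref{lem.test},
$$\big|F_k(\ii k)-\E^X[L^\circ\chi(X_t)]\big|\le CA_k/k+C_0e^{H|\zeta_k|}\,k\,\E^X\big[L_t|\bar g-g(X_t)|\big].$$
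The variable $k\,\E^X[L_t|\bar g-g(X_t)|]$ has expectation at most $Ck\sqrt s=Ck^{-2}$, so it tends to zero almost surely. Thus $F_k(\ii k)\to\rho_t(\chi)>0$. In particular, almost surely the event
$$E_k=\{|F_k(\ii k)|\ge A_k/k\}$$
occurs for all large $k$.

The event $E_k$ depends only on $Y^\circ$. On it, Lemma \ref{lem.interpolation} applies to $F_k/A_k$. The density of $\zeta_k$ is at most $k^3/2$, so for large $k$
$$\tP\big(E_k,\ |\zeta_k|\le1,\ |F_k(\zeta_k)|\le A_kk^{-8Dk}\big)\le k^{-2}.$$
By the Borel--Cantelli lemma, $|\rho_t(\varphi_k)|>A_kk^{-8Dk}$ eventually. Divide by $\rho_t(\one)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(a)]
Take $k=\lceil40D\ell/(r_0^2\omega)\rceil$. For small $\omega$ we have $\log k\le2\ell$, and Lemma \ref{lem.test} gives $|\nu(\varphi_k)|\le Ck^dk^{-10Dk}$ on $\mathcal G_\omega$. Hence, almost surely for small $\omega$,
\begin{equation}\label{eq.single}
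\inf_{\nu\in\mathcal G_\omega}\frac{|\nu(\varphi_k)-\pi_t(\varphi_k)|}{C_mk^m}\ge k^{-10Dk}\ge e^{-K\ell^2/\omega},
\end{equation}
with $K$ depending only on $D$ and $r_0$. This proves \eqref{eq.main}.

Suppose that \eqref{eq.rate} holds and that $\omega_n\ge c\lambda_n$ along a subsequence. There $\nu_n\in\mathcal G_{c\lambda_n}$. The test function in \eqref{eq.single} is deterministic, and \eqref{eq.single} holds at $\omega=c\lambda_n$ with probability tending to one. By \eqref{eq.scale}, $n^{-2K/c+o(1)}\le Cn^{-\beta}$ along the subsequence. Therefore $c\le2K/\beta$.
\end{proof}

\section{Step Two: The Exact Constant}

In this section $\sigma=I$, $\bw(f)<\infty$, and $(c\lambda_n)$ admits the rate $\beta$. Fix $0<a<\sqrt{c\beta}/2$ and a component $g\not\equiv0$ of $h$, say $g=h^1$. We shall prove that $\bw(g)\le1/a$. Letting $a\uparrow\sqrt{c\beta}/2$ then gives Theorem \ref{thm.main}(b). Put
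$$H=\|g\|_\infty,\qquad\Theta(\xi)=\big(\E|\hat\pi_t(\xi)|^2\big)^{1/2},\qquad\bar g_s=\frac1s\int_{t-s}^tg(X_r)dr\quad(0<s<t).$$

\begin{lemma}\label{lem.decay}
For all sufficiently large $|\xi|$, we have $\Theta(\xi)\le e^{-a|\xi|\log|\xi|}$.
\end{lemma}
\begin{proof}
By \eqref{eq.rate}, $\Theta(\xi)\le e^{-c\lambda_n|\xi|^2/2}+C|\xi|^mn^{-\beta/2}$. For $n=\lceil\exp(\sqrt{c/\beta}\,|\xi|\log|\xi|)\rceil$, both terms equal $\exp(-(\sqrt{c\beta}/2+o(1))|\xi|\log|\xi|)$.
\end{proof}

The next lemma transfers this decay to powers of the sensor. It uses Hermite polynomials as unbiased estimators of powers of a Gaussian mean, as is done in functional estimation \cite{CaiLow}.

\begin{lemma}\label{lem.powers}
For all $k\ge1$, $s\in(0,t)$ and $\xi\in\R^d$,
$$\big|\E[\bar g_s^{\,k}e^{\ii\xi\cdot X_t}]\big|\le C(3k/s)^{k/2}\Theta(\xi).$$
\end{lemma}
\begin{proof}
Let $Z=k!\,s^{-k}\mathsf H_k(Y^1_t-Y^1_{t-s},s)$. By (F2), $\E[Z\mid X]=\bar g_s^{\,k}$ and
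$$\E Z^2\le\|L_t\|_2\|Z\|_4^2\le C(3k/s)^k.$$
As $Z$ is a function of the observation, $\E[\bar g_s^{\,k}e^{\ii\xi\cdot X_t}]=\E[Ze^{\ii\xi\cdot X_t}]=\E[Z\hat\pi_t(\xi)]$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
The function $g$ extends to an entire function.
\end{lemma}
\begin{proof}
Since $\E|\bar g_s-g(X_t)|\le C\sqrt s$, we have for each $k\ge0$
$$\big|\E[g(X_t)^ke^{\ii\xi\cdot X_t}]\big|\le C_k\big(\sqrt s+s^{-k/2}\Theta(\xi)\big).$$
Choosing $\sqrt s=\exp(-a|\xi|\log|\xi|/(k+1))$ shows that the left side decays faster than any exponential. So the measure $g(x)^k\,\PP(X_t\in dx)$ has a density $q_k$ which extends to an entire function. On $\R^d$ we have $q_k=g^kq_0$, and therefore $q_1^k=q_kq_0^{k-1}$ on $\CC^d$.

The ring of holomorphic germs at a point is a unique factorisation domain. If an irreducible germ has multiplicities $m_0,m_1$ in $q_0,q_1$, then $km_1\ge(k-1)m_0$ for every $k$, whence $m_1\ge m_0$. Thus $q_1/q_0$ is entire. It equals $g$ on the dense subset of $\R^d$ where $q_0\ne0$, and so on all of $\R^d$.
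\end{proof}

\begin{proposition}
For every $b>1/a$ and all $x,y\in\R^d$, we have $|g(x+\ii y)|\le He^{b|y|}$.
\end{proposition}
\begin{proof}
Let $p_r$ be the density of $X_r$. By Lemma \ref{lem.prior}, $p_r(z)$ is holomorphic for complex $r$ near $t$ and $z\in\CC^d$. Put $\tau_k=1/(\sqrt k\log k)$, with $k$ large.

\emph{A holomorphic representation.} Let $U$ be a Brownian motion on $[0,1]$ and put
$$\mathcal D(x,\tau)=\exp\Big(-\tau\int_0^1f(x+\tau U_r)\cdot dU_r-\tau^2\int_0^1\big(\operatorname{div}f+\tfrac12f\cdot f\big)(x+\tau U_r)dr\Big).$$
For $s=\tau^2$, the measure $\E[\bar g_s^{\,k};X_t\in dx]$ has the continuous density
\begin{equation}\label{eq.reverse}
P_k(x,\tau)=\E\Big[\Big(\int_0^1g(x+\tau U_r)dr\Big)^k\,\mathcal D(x,\tau)\,p_{t-\tau^2}(x+\tau U_1)\Big].
\end{equation}
Indeed, on $[t-s,t]$ the Girsanov density of the signal with respect to Brownian motion is
$$\exp\Big(\int f\circ dX-\tfrac12\int(\operatorname{div}f+|f|^2)dr\Big).$$
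Brownian motion started from Lebesgue measure is invariant under time reversal, and the Stratonovich integral changes sign. Converting back to an It\^o integral and rescaling time gives \eqref{eq.reverse}.

Let $\Omega_k=\{\sup_r|U_r|\le\sqrt{k\log k}\}$, so that $\PP(\Omega_k^c)\le2d\,k^{-k/(2d)}$. Define $F_k(z,\tau)$ by inserting the indicator of $\Omega_k$ in \eqref{eq.reverse}. On $\Omega_k$ we may stop $U$ on leaving the ball of radius $\sqrt{k\log k}$, which makes all integrands bounded. So $F_k$ is holomorphic in $z\in\CC^d$ and $|\tau|<\tau_k$. By (F1),
\begin{equation}\label{eq.apriori}
|F_k(z,\tau)|\le C(z)\mu_k(z)^k,\qquad\mu_k(z)=\sup\{|g(z')|:|z'-z|\le(\log k)^{-1/2}\},
\end{equation}
where $C(z)$ is locally bounded. For real arguments, the Cauchy--Schwarz inequality gives $|F_k-P_k|\le CH^kk^{-k/(4d)}$.

\emph{Removing the high frequencies.} For $\tau\in[\tau_k/4,\tau_k/2]$ let
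$$\Lambda_k(z,\tau)=(2\pi)^{-d}\int_{|\xi|\le bk}e^{-\ii\xi\cdot z}\,\E[\bar g_{\tau^2}^{\,k}e^{\ii\xi\cdot X_t}]\,d\xi.$$
This is entire in $z$, and $|\Lambda_k(x+\ii y,\tau)|\le Ck^dH^ke^{bk|y|}$. By Lemmas \ref{lem.decay} and \ref{lem.powers}, on $\R^d$,
$$|P_k-\Lambda_k|\le C(48k^2\log^2k)^{k/2}\int_{|\xi|>bk}e^{-a|\xi|\log|\xi|}d\xi\le k^{(1-ab+o(1))k}.$$
Since $ab>1$, there is $\epsilon>0$ such that, for large $k$,
\begin{equation}\label{eq.close}
|F_k(x,\tau)-\Lambda_k(x,\tau)|\le k^{-\epsilon k},\qquad x\in\R^d,\quad\tau\in[\tau_k/4,\tau_k/2].
\end{equation}

\emph{Continuation in space.} Fix $z=x+\ii y$ with $p_t(z)\ne0$. Constants may now depend on $z$. The function $\lambda\mapsto(F_k-\Lambda_k)(x+\lambda y,\tau)$ is bounded by $C^k$ on $\{|\lambda|<2\}$, and by $k^{-\epsilon k}$ on $[-1,1]$ in view of \eqref{eq.close}. By (F3), its modulus at $\lambda=\ii$ is at most $C^kk^{-\theta\epsilon k}$. This decays faster than any exponential, so for large $k$
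\begin{equation}\label{eq.segment}
|F_k(z,\tau)|\le Ck^dH^ke^{bk|y|},\qquad\tau\in[\tau_k/4,\tau_k/2].
\end{equation}

\emph{Continuation to $\tau=0$.} We have $F_k(z,0)=g(z)^kp_t(z)\PP(\Omega_k)$. Apply (F3) in the disc $\{|\tau|<\tau_k\}$, with the bounds \eqref{eq.apriori} and \eqref{eq.segment}. The resulting exponent $\theta'$ does not depend on $k$. Taking $k$th roots and using $\mu_k(z)\to|g(z)|$, we obtain
$$|g(z)|\le\big(He^{b|y|}\big)^{\theta'}|g(z)|^{1-\theta'}.$$
This proves the claim on the dense set $\{p_t\ne0\}$, and hence everywhere.
\end{proof}

\section{Step Three: Convergence of the Approximation}

We return to the setting of Section 3 and work under $\tP$. The first two lemmas concern a single window. Their bounds are uniform in the starting position $x_*$, and $o(\cdot)$ refers to $\omega\to0$. Put $R=1/(\omega\ell^5)$.

\begin{lemma}\label{lem.terms}
For small $\omega$, $1\le p\le\ell^3$, $j\ge0$ and $z=x+\ii y$,
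$$\|G_j(\Delta+z)\|_p\le R^{-j}\exp\big(jB|y|+CR(1+|z|)\big).$$
For real $x$, $\|G(\Delta+x)^{\pm1}\|_p\le Ce^{C|x|}$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq.split}
\Phi(\Delta+z)=M(z)+z\cdot\frac1s\int f(x_*+U+\eta z)\,dr,
\end{equation}
where $M(z)$ is the sum of the integrals against $dY$ and $dU$. The brackets of $M(z)$, as well as $|Q(\Delta+z)|$, are at most $Cse^{2B|y|}$. The last term in \eqref{eq.split} has modulus at most $C|z|e^{B|y|}$. On the circle $|\lambda|=Re^{-B|y|}$, (F1) therefore gives
$$\big\|\exp\big(\lambda\Phi(\Delta+z)-\lambda^2Q(\Delta+z)/2\big)\big\|_p\le\exp(CR|z|+CpsR^2).$$
Since $psR\le1$, Cauchy's formula for the coefficient of $\lambda^j$ proves the first bound. The second follows directly from \eqref{eq.split} and (F1).
\end{proof}

\begin{lemma}\label{lem.bias}
For each fixed $p\ge2$,
$$\|(\gamma_u*w)(\Delta)-G(\Delta)\|_p\le\epsilon_p(\omega),\qquad\epsilon_p(\omega)=\exp\Big(-\Big(\frac\kappa{B^2}+o(1)\Big)\frac{\ell^2}\omega\Big).$$
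Moreover, $\|w(\Delta/\sqrt{1-\alpha})-1\|_p\to0$.
\end{lemma}
\begin{proof}
\emph{Truncation.} The measure $\gamma_u(x)\gamma_u(y)\,dx\,dy$ is invariant under multiplication of $x+\ii y$ by complex numbers of modulus one. The mean value property gives $(\gamma_u*S)(\Delta)=\sum_{j\le J}G_j(\Delta)$. By Lemma \ref{lem.terms},
$$\|(\gamma_u*S)(\Delta)-G(\Delta)\|_p\le e^{CR}R^{-J}=\exp\big(-(\kappa/B^2+o(1))\ell^2/\omega\big).$$
It remains to show that replacing $S$ by $w$ has a smaller effect.

\emph{The cut-off is rarely active.} Fix a real $x$ with $|x|\le\ell^2$ and write $z_0=\Delta+x$. Then $S(z_0)=G(z_0)(1+T_1)+T_2$, where
\begin{align*}
T_1&=\int_{|y|\le1}\Big(\frac{G(z_0+\ii y)}{G(z_0)}-1\Big)\gamma_u(y)dy-\int_{|y|>1}\gamma_u(y)dy,\\
T_2&=\sum_{j\le J}\int_{|y|>1}G_j(z_0+\ii y)\gamma_u(y)dy-\sum_{j>J}\int_{|y|\le1}G_j(z_0+\ii y)\gamma_u(y)dy.
\end{align*}

The ratio in $T_1$ is $e^Z$, where $Z$ is the increment of $\Phi-Q/2$. The derivatives of $f$ and $h$ are bounded on $\{|\operatorname{Im}z|\le1\}$. So, by \eqref{eq.split}, $Z$ is the sum of a martingale term with brackets at most $Cs|y|^2$ and a term bounded by $C\ell^2|y|$. Take $p_1=\ell^3/\omega$, so that $p_1s=\ell^4$. From (F1) and $|e^Z-1|\le|Z|e^{|Z|}$ we get
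$$\|e^Z-1\|_{p_1}\le C\ell^2|y|e^{C\ell^4|y|^2}.$$
Since $\ell^4u\to0$, integration gives $\|T_1\|_{p_1}\le C\ell^2\sqrt\omega$. By Markov's inequality, for small $\omega$,
\begin{equation}\label{eq.T1}
\tP(|T_1|>1/4)\le e^{-\ell^3/\omega}.
\end{equation}

We estimate $T_2$ in $L^{p_2}$, $p_2=\ell^3$, using Lemma \ref{lem.terms} and $R\ell^2=o(1/\omega)$. The terms with $j>J$ contribute at most
$$e^{o(1/\omega)}\sum_{j>J}(e^B/R)^j\le e^{-1/\omega}.$$
A term with $j\le J$ contributes at most $e^{o(1/\omega)}$ times
\begin{equation}\label{eq.term}
R^{-j}\int_{|y|>1}e^{b_j|y|}\gamma_u(y)dy,\qquad b_j=jB+CR.
\end{equation}
If $b_j\le1/(4u)$, this is at most $e^{-1/(5u)}$ by \eqref{eq.tail}. Otherwise $j\ge1/(5B\omega)$ and $b_j=(1+o(1))jB$, uniformly in such $j$. Now $\log R=(1+o(1))\ell$ and $uB^2j\le(\kappa+o(1))\ell$. So \eqref{eq.gauss} bounds \eqref{eq.term} by
$$\exp\big(-(1-\kappa/2+o(1))j\ell\big)\le e^{-j}\le e^{-1/(5B\omega)}.$$
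This is where $\kappa<2$ is needed. Summing over $j$ gives $\|T_2\|_{p_2}\le e^{-c_1/\omega}$ for some $c_1>0$. Also $\|1/G(z_0)\|_{p_2}\le e^{C\ell^2}$, and therefore
\begin{equation}\label{eq.T2}
\tP\big(|T_2|>G(z_0)/4\big)\le\big(4e^{C\ell^2-c_1/\omega}\big)^{\ell^3/2}.
\end{equation}
Outside the events in \eqref{eq.T1} and \eqref{eq.T2} we have $w(z_0)=S(z_0)$. Thus, for some $c_2>0$,
\begin{equation}\label{eq.rare}
\tP\big(w(\Delta+x)\ne S(\Delta+x)\big)\le e^{-c_2\ell^3/\omega},\qquad|x|\le\ell^2.
\end{equation}

\emph{The effect of the cut-off.} For every real $x$, Lemma \ref{lem.terms} and \eqref{eq.gauss} give the crude bound
$$\|(w-S)(\Delta+x)\|_{2p}\le\exp(C\ell^2/\omega+CR|x|).$$
Combine it with \eqref{eq.rare} and H\"older's inequality for $|x|\le\ell^2$, and with \eqref{eq.tail} for $|x|>\ell^2$. This yields
$$\|(\gamma_u*(w-S))(\Delta)\|_p\le e^{C\ell^2/\omega}\big(e^{-c_2\ell^3/(2p\omega)}+e^{-\ell^4/(5u)}\big),$$
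which is negligible compared with the truncation error. The first assertion follows.

For the second, note that $s/(1-\alpha)=s+u$. By Remark \ref{rem.version}, $w(\Delta/\sqrt{1-\alpha})$ has the law of $w(\Delta+x)$ with an independent $x\sim\Gamma_{0,u}$. This variable is bounded in $L^{2p}$, since $w\le2G$. It tends to $1$ in probability, since $G(\Delta+x)\to1$ by \eqref{eq.split} and $T_1,T_2\to0$.
\end{proof}

We now propagate the error through the $N$ steps. Call a jointly measurable random function $\varphi$ an \emph{$r$-test function} if it depends only on the increments of $Y$ after time $r$, and $[\varphi]_p=\sup_x\|\varphi(x)\|_p$ is finite for all $p$. If $\mu$ is a random positive measure independent of those increments, Minkowski's inequality gives
\begin{equation}\label{eq.indep}
\|\mu(\varphi)\|_p\le\|\mu(\one)\|_p\,[\varphi]_p.
\end{equation}

\begin{proposition}\label{prop.error}
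For $p\ge2$, $k\le N$, small $\omega$ and every $k\delta$-test function $\varphi$,
$$\|\rho^n_{k\delta}(\varphi)-\rho_{k\delta}(\varphi)\|_p\le C[\varphi]_p\big(n^{-1/2}+\epsilon_p(\omega)\big).$$
\end{proposition}
\begin{proof}
Write $\E_x$ for the average over a particle started at $x$, with $Y$ held fixed. For a particle following the signal equation from time $i\delta$, let
$$\psi_i(x)=\E_x[L_{i\delta,k\delta}\,\varphi(X_{k\delta})].$$
This is an $i\delta$-test function with $[\psi_i]_p\le C[\varphi]_p$, and $\pi_0(\psi_0)=\rho_{k\delta}(\varphi)$. Put $\Xi_i=\rho^n_{i\delta}(\one)$. By Lemma \ref{lem.bias}, the weights of step $i$ have bounded moments conditionally on the history up to $(i-1)\delta$. So $\|\Xi_i\|_p\le C$ by induction.

We first identify the bias of one step. Let $\Delta'=\sqrt{1-\alpha}\,\Delta+\Delta''$, with an independent $\Delta''\sim\Gamma_{0,\omega}$. Then $\Delta'\sim\Gamma_{0,s}$, and the conditional law of $\Delta/\sqrt{1-\alpha}$ given $\Delta'$ is $\Gamma_{\Delta',u}$. By \eqref{eq.particle} and Remark \ref{rem.version},
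$$\E_x[a\Gamma_{v,\omega}(\psi_i)]=\E_x\big[L\,(\gamma_u*w)(\Delta)\,\psi_i(x_*+\Delta)\big].$$
On the other hand, Girsanov's theorem and the Markov property give
$$\psi_{i-1}(x)=\E_x\big[L\,G(\Delta)\,\psi_i(x_*+\Delta)\big].$$
Let $e_i(x)$ be the first expression minus the second. It is an $(i-1)\delta$-test function. Conditioning successively at $i\delta$ and $i\delta-s$, and using Lemma \ref{lem.bias}, we get $[e_i]_p\le C\epsilon_p(\omega)[\varphi]_p$.

Let $\mathcal F_i$ be generated by the whole observation path and the particles of the first $i$ steps. The variables $\theta_{ij}=a_j\Gamma_{v_j,\omega}(\psi_i)$, $j\le n$, of step $i$ are independent and identically distributed given $\mathcal F_{i-1}$. Telescoping $\rho^n_{i\delta}(\psi_i)$ gives
\begin{equation}\label{eq.telescope}
\rho^n_{k\delta}(\varphi)-\rho_{k\delta}(\varphi)=\sum_{i=1}^k\frac{\Xi_{i-1}}n\sum_{j=1}^n\big(\theta_{ij}-\tE[\theta_{ij}\mid\mathcal F_{i-1}]\big)+\sum_{i=1}^k\rho^n_{(i-1)\delta}(e_i).
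\end{equation}
We have $\|\Xi_{i-1}\theta_{ij}\|_p\le C[\varphi]_p$ by \eqref{eq.indep}. The conditional Marcinkiewicz--Zygmund inequality bounds the double sum by $C[\varphi]_pn^{-1/2}$ in $L^p$. The last sum is bounded by \eqref{eq.indep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(c)]
Take $\omega=c\lambda_n$ and $\kappa\in(c\beta B^2/2,2)$. By \eqref{eq.scale}, $\epsilon_p(\omega)=o(n^{-\beta/2})$ for each $p$. We have
$$\rho_t(\one)\,|\pi^n_t(\varphi)-\pi_t(\varphi)|\le|(\rho^n_t-\rho_t)(\varphi)|+\|\varphi\|_\infty|(\rho^n_t-\rho_t)(\one)|=:Z_n.$$
On the $\sigma$-algebra of the observation and the particles, $d\PP/d\tP=\rho_t(\one)$. Hence
$$\E|\pi^n_t(\varphi)-\pi_t(\varphi)|^2\le\|\rho_t(\one)^{-1}\|_2\|Z_n\|_4^2,$$
and Proposition \ref{prop.error} gives the mean square bound.

Now let $\beta>1$ and let $\varphi\in C_b^1$ be real. Multiply \eqref{eq.telescope}, with $k=N$, by $\sqrt n$. The last sum tends to zero in $L^2$. The other terms form a martingale difference array, also conditionally on $Y$. Their fourth moments add up to $O(1/n)$, and their conditional variances add up to
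\begin{equation}\label{eq.variance}
\sum_{i=1}^N\Xi_{i-1}^2\operatorname{Var}(\theta_{i1}\mid\mathcal F_{i-1}).
\end{equation}

Let $\theta^0_i=L_{(i-1)\delta,i\delta}\,\psi_i(X_{i\delta})$ be computed along the same particle, continued through the window by the signal equation driven by $U$. Gronwall's lemma and (F1) give $\|\psi_i(x)-\psi_i(x')\|_p\le C|x-x'|$. The displacements over the window tend to $0$, and the weight factors over the window tend to $1$, in every $L^p$; for $w$ this is Lemma \ref{lem.bias}. Hence $\|\Xi_{i-1}(\theta_{i1}-\theta_i^0)\|_2\to0$, and we may replace $\theta_{i1}$ by $\theta^0_i$ in \eqref{eq.variance}. The $i$th term becomes
$$\rho^n_{(i-1)\delta}(\one)\,\rho^n_{(i-1)\delta}(\Sigma_i)-\rho^n_{(i-1)\delta}(\psi_{i-1})^2,\qquad\Sigma_i(x)=\E_x[(\theta_i^0)^2].$$
Since $\Sigma_i$ is an $(i-1)\delta$-test function, Proposition \ref{prop.error} shows that \eqref{eq.variance} converges in probability to
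$$\mathcal V(\varphi)=\sum_{i=1}^N\Big(\rho_{(i-1)\delta}(\one)\,\rho_{(i-1)\delta}(\Sigma_i)-\rho_t(\varphi)^2\Big).$$

Every subsequence has a further subsequence along which this convergence and the Lyapunov condition hold conditionally on almost every $Y$. The martingale central limit theorem \cite[Corollary 3.1]{HH} then gives the conditional limit $N(0,\mathcal V(\varphi))$ for $\sqrt n(\rho_t^n-\rho_t)(\varphi)$. By polarisation the argument applies jointly to $\varphi$ and $\one$. Since
$$\pi^n_t(\varphi)-\pi_t(\varphi)=\frac{(\rho^n_t-\rho_t)(\varphi-\pi_t(\varphi)\one)}{\rho^n_t(\one)},$$
the conditional limit for the normalised filter is
$$N\big(0,\ \mathcal V(\varphi-\pi_t(\varphi)\one)/\rho_t(\one)^2\big).$$
The conditional laws given $Y$ are the same under $\PP$ and $\tP$. For the classical particle filter the same argument applies with $\theta_{i1}=\theta^0_i$ and $e_i=0$, so the two limits agree.
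\end{proof}

\section{Conclusions}

Under Assumption (A), a sensor whose gradient at the signal is not almost surely zero rules out polynomial convergence for mixtures whose variances all exceed a large multiple of $(\log\log n)^2/\log n$. For standard additive noise and coefficients of finite bandwidth, the variances $n^{-1/2}$ of \cite{CL2} can be raised to this order, with the Monte Carlo rate and with no bias in the central limit theorem. When, in addition, $\bw(f)\le\bw(h)$ and $h$ is not constant, the critical constant is $4/\bw(h)^2$.

We have not decided what happens at the critical constant itself, nor identified the constant when $\bw(f)>\bw(h)$. The results concern a fixed time. The algorithm assumes that its stochastic integrals and the Gaussian integral in \eqref{eq.S} are evaluated exactly, and we make no claim about the cost of discretising them.

\appendix
\section{Appendix}

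\subsection{Small values of entire functions}

The following is a form of the classical Remez inequality for functions of exponential type.

\begin{lemma}\label{lem.interpolation}
Let $H\ge0$ and $D=\lceil8H\rceil+1$. For all sufficiently large integers $k$, every entire $F$ with $|F(z)|\le e^{H|z|}$ and $|F(\ii k)|\ge1/k$ satisfies
$$\operatorname{Leb}\{x\in[-1,1]:|F(x)|\le k^{-8Dk}\}\le2k^{-5}.$$
\end{lemma}
\begin{proof}
Otherwise we can choose successively $Dk$ points $x_j$ of this set, at mutual distances at least $k^{-6}/D$. Put $P(z)=\prod_j(z-x_j)$. The residue theorem gives
$$F(\ii k)=\sum_jF(x_j)\prod_{l\ne j}\frac{\ii k-x_l}{x_j-x_l}+\frac1{2\pi\ii}\oint_{|z|=5k}\frac{P(\ii k)F(z)}{P(z)(z-\ii k)}dz.$$
Here $|\ii k-x_l|\le2k$, and $|z-x_l|\ge4k$ on the circle. Since $2^8>e^5$, we obtain
$$|F(\ii k)|\le Dk\,k^{-8Dk}(2Dk^7)^{Dk}+\tfrac54\,2^{-Dk}e^{5Hk}\le Dk\,(2D/k)^{Dk}+\tfrac54\,2^{-k}.$$
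For large $k$ this is less than $1/k$, a contradiction.
\end{proof}

\subsection{Analyticity of the law of the signal}

\begin{lemma}\label{lem.prior}
Let $\sigma=I$ and $\bw(f)<\infty$. For $r$ near $t$, the law of $X_r$ has a density $p_r$. There is a complex neighbourhood $O$ of $t$ such that $p_r(z)$ extends holomorphically to $O\times\CC^d$ and is bounded on $O\times\R^d$.
\end{lemma}
\begin{proof}
Let $t_0=t/2$ and $b^z_r=f(X_r-zr/t_0)-f(X_r)+z/t_0$. For real $z$, Girsanov's theorem applied to $X_r+zr/t_0$ gives
$$e^{\ii\xi\cdot z}\,\E e^{\ii\xi\cdot X_{t_0}}=\E\exp\Big(\ii\xi\cdot X_{t_0}+\int_0^{t_0}b^z_r\cdot dV_r-\frac12\int_0^{t_0}b_r^z\cdot b_r^z\,dr\Big).$$
Both sides are entire in $z$, because $b^z$ is bounded, locally uniformly in $z\in\CC^d$. Taking $z=-\ii\varrho\xi/|\xi|$ gives $|\E e^{\ii\xi\cdot X_{t_0}}|\le C_\varrho e^{-\varrho|\xi|}$ for every $\varrho>0$. So $p_{t_0}$ exists, is entire, and is bounded on every tube $\{|\operatorname{Im}z|<\varrho\}$.

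The mild form of the Fokker--Planck equation is
$$p_{t_0+r}=\gamma_r*p_{t_0}-r\int_0^1\sum_{l=1}^d\partial_l\gamma_{(1-\theta)r}*(f^lp_{t_0+\theta r})\,d\theta.$$
For $r$ in the sector $|\arg r|<\pi/4$ we have $\|\gamma_r\|_{L^1}\le C$ and $\|\nabla\gamma_r\|_{L^1}\le C|r|^{-1/2}$. Also $f$ is bounded on each tube. So the $j$th term of the Picard series is holomorphic in $(r,z)$, and its supremum over a given tube is at most $C_\varrho^{j+1}|r|^{j/2}/\Gamma(1+j/2)$, where $\Gamma$ is Euler's function. The series therefore converges uniformly on each tube, locally uniformly in $r$. For real $r$ it also converges in $L^1$, and by uniqueness for the mild equation its sum is the density of $X_{t_0+r}$. Take $r$ near $t/2$.
\end{proof}

\end{document}
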